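\documentclass[12pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\pitchfork}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\noindent{\Large\bf The transitivity needed to make traceable regressions faithful}\\[5mm]
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\em {\bf ABSTRACT}: Wermuth (2012) stated that a traceable regression has all the dependences predicted by its graph if and only if it is set-transitive. We show that set transitivity is neither necessary nor sufficient, and we replace it by a property that we name exchange transitivity. A traceable regression is faithful if and only if it is exchange-transitive and none of its edges is cancelled. The new property concerns two independences of one variable pair and refers to no graph and no ordering. The result extends to all maximal anterial graphs and has a quantitative form for Gaussian distributions. We bound, for every such graph, the size of the sets for which the property is needed. For graphs with one regression step we find the exact size: it is the largest number of disjoint paths between two uncoupled nodes.}

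\section{Introduction and motivation}

\head{Induced dependences and faithfulness.}
A regression graph implies an independence when no path between two sets of nodes is active. To trace pathways, one wants the converse, that an active path induces a dependence. Wermuth (2012) introduced traceable regressions for this purpose. Her Proposition 3 predicts induced dependences from edge matrices which record the active paths. For a single distribution the prediction may fail, since the contributions of several paths may cancel. If it never fails, the distribution is \emph{faithful} to the graph.

Her Corollary 2 states that a distribution generated over a dependence base is faithful if and only if it has the properties of composition, intersection and set transitivity. The attraction of such a result is that the step from traceable to faithful distributions would be just a stronger form of transitivity, which can be stated without the graph. Both directions of this equivalence fail, as we show in Section 3. We find the form of transitivity that does give faithfulness, and then ask how much of it a given graph requires.

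\head{Earlier results.}
Transitivity for single variables, together with the usual rules for combining independences, gives a dependence when the connecting path is unique. See Becker, Geiger and Meek (2000) for trees, Pe\~na et al.\ (2009) for concentration graphs and Pe\~na (2013) for covariance graphs.

The closest general result is due to Sadeghi (2017); see also Sadeghi and Soo (2022). He adds to composition, intersection and singleton transitivity two conditions, ordered upward and ordered downward stability. These prescribe, in terms of the ordering of the nodes in the graph, which variables may be added to the conditioning set of any independence and which may be removed from it. For directed acyclic graphs, Ramsey, Spirtes and Zhang (2006) and Zhang and Spirtes (2008) separated the assumption that no edge is cancelled, named adjacency faithfulness, from those failures of faithfulness that can be detected in the distribution.

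\head{Results of this paper.}
Theorem 1 says that an active path induces a dependence under conditions on the variable pairs of this path alone, however many other paths are active. Theorem 2 is the corrected characterization of faithfulness. It shows that one need not prescribe which variables can be added or removed. It is enough that any two conditioning sets that make a pair independent can be turned into each other in \emph{some} way, one variable at a time, without losing the independence. Proposition 1 shows that no pair of conditioning sets differing in two or more variables can be exempted from this requirement. Proposition 2 bounds induced partial correlations from below.

The new property has orders $r=1,2,\dots$, where order one is singleton transitivity. Proposition 3 gives an order that suffices for any given graph. Theorem 3 gives the least such order for all graphs with one regression step. These include all concentration graphs, all covariance graphs and the graphs of seemingly unrelated regressions.

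\head{Structure of the paper.}
Section 2 contains the definitions. Section 3 gives Gaussian distributions that separate set transitivity from faithfulness. Section 4 treats the tracing of dependences, and Section 5 the order of transitivity. Section 6 says what remains open.

\section{Definitions and terminology}

\head{Some terminology for graphs.}
Graphs are simple and have a finite node set $N$. We omit union signs and do not distinguish a node from its singleton. An edge is a full line, an arrow or a dashed line, and a dashed line counts as having an arrowhead at both ends. Two nodes are \emph{coupled} if an edge joins them.

Node $h$ is \emph{anterior} to $y$ if $h=y$ or if some path from $h$ to $y$ consists of full lines and of arrows pointing towards $y$. It is \emph{strictly anterior} if, in addition, $y$ is not anterior to $h$. A graph is \emph{anterial} if no edge has an arrowhead at an endpoint that is anterior to the other endpoint. In such a graph, an anterior path that contains an arrow makes $h$ strictly anterior to $y$.

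A \emph{walk} is like a path but may repeat nodes. Its length is its number of edges, and we consider only walks with two distinct endpoints. Its \emph{sections} are its maximal stretches of full lines, where a stretch may be a single node. A \emph{collision section} is met by arrowheads on both sides. All other sections, including those at the ends of the walk, are \emph{transmitting}. A walk is \emph{active given} $c$ if every collision section meets $c$ and no transmitting section does.

For disjoint $a,b,c$, the set $c$ \emph{separates} $a$ from $b$ if no walk between $a$ and $b$ is active given $c$. A set that separates two single nodes is a \emph{graph separator} of this pair. A coupled pair has none. The graph is \emph{maximal} if every uncoupled pair has one.

Throughout, $G$ denotes a maximal anterial graph. This class contains the regression graphs, the maximal ancestral graphs and the classical chain graphs, and for these the criterion just given agrees with the usual ones; see Lauritzen and Sadeghi (2018). In a \emph{regression graph}, $N=(u,v)$, full lines join context nodes in $v$, and the responses in $u$ are arranged in ordered boxes. Dashed lines join responses within a box, and arrows point to a response from nodes in its past. Here, every collision section is a single node.

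\head{Properties of probability distributions.}
For variables $Y_N$ with distribution $f_N$, we write $a\ci b|c$ for conditional independence and $a\dep b|c$ for its negation. The distribution is \emph{Markov} to $G$ if every separation in $G$ is an independence. It is \emph{faithful} to $G$ if, in addition, it has no other independences. Symmetry, contraction, decomposition and weak union hold in all distributions. The following properties, for disjoint sets $a,b,c,d$ and single nodes $i,k,h$, need not hold:
\begin{align*}
\text{composition: }&(a\ci b|d \text{ and } a\ci c|d)\implies a\ci bc|d,\\
\text{intersection: }&(a\ci b|cd \text{ and } a\ci c|bd)\implies a\ci bc|d,\\
\text{singleton transitivity: }&(i\ci k|d \text{ and } i\ci k|hd)\implies (i\ci h|d \text{ or } k\ci h|d),\\
\text{set transitivity: }&(a\ci b|d \text{ and } a\ci b|cd)\implies (a\ci c|d \text{ or } b\ci c|d).
\end{align*}
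Regular Gaussian distributions have the first three; see Studen\'y (2005).

In a regression graph, each pair $i,k$ has a \emph{defining set} $d_{ik}$. For two context nodes it is $v\setminus ik$. For a response $i$, with $k$ in the same box or in its past, it is the past of $i$ without $k$. The graph is a \emph{dependence base} for $f_N$ if $f_N$ has the first three properties above and if $i\dep k|d_{ik}$ holds exactly for the coupled pairs. We then call $f_N$ a \emph{traceable regression} over the graph. It is Markov to the graph; see Sadeghi and Lauritzen (2014) and Wermuth (2012, Lemma 3).

\head{Exchanging conditioning variables.}
A set $c\subseteq N\setminus ik$ is a \emph{separator} of $i,k$ if $i\ci k|c$ holds in $f_N$. An edge is \emph{cancelled} if its endpoints have a separator. The \emph{distance} of two sets is $|c\sd c'|$, the size of their symmetric difference. A \emph{chain} is a sequence of sets in which successive sets have distance one. A chain from $c$ to $c'$ is \emph{direct} if it has $|c\sd c'|$ steps.

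\begin{defn}{\bf Exchange transitivity.}
A distribution is exchange-transitive if, for all nodes $i\ne k$ and all subsets $c\neq c'$ of $N\setminus ik$,
\begin{multline}\label{et}
(i\ci k|c \text{ and } i\ci k|c')\implies\\
\text{for some } h\in c\sd c',\quad i\ci h\,|\,c\setminus h\ \text{ or }\ k\ci h\,|\,c\setminus h .
\end{multline}
It is exchange-transitive of order $r\geq1$ if \eqref{et} holds whenever $|c\sd c'|\le r$.
\end{defn}

Order one is singleton transitivity. For $c\subset c'$, set transitivity asks that $i$ or $k$ be independent of all added variables, while \eqref{et} asks this for only one of them. On the other hand, \eqref{et} applies also when neither set contains the other.

\begin{lem}\label{chains}{\bf Chains of separators.}
A distribution with the composition property is exchange-transitive of order $r$ if and only if it is singleton-transitive and any two separators of a pair at distance at most $r$ are joined by a direct chain of separators.
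\end{lem}

\begin{proof}
Let \eqref{et} give, say, $i\ci h|c\setminus h$. Together with $i\ci k|c$, this yields $i\ci kh|c\setminus h$, by composition if $h\notin c$ and by contraction if $h\in c$. By weak union or decomposition, $c\sd h$ is a separator. It is closer to $c'$, so repeating the step gives a direct chain.

Conversely, let the first step of a direct chain change $h$. Then $h\in c\sd c'$, and singleton transitivity with $d=c\setminus h$ gives \eqref{et}.
\end{proof}

Families of sets in which any two members are joined by a direct chain are known as well-graded; see Doignon and Falmagne (1997).

\section{Violating set transitivity or faithfulness}

\head{Example I: set transitivity is not necessary.}
Take a distribution faithful to the concentration graph that is the path $(1,2,3,4,5)$. Regular Gaussian distributions of this kind exist (Ln\v{e}ni\v{c}ka and Mat\'u\v{s}, 2007). Then $2\ci4|3$ and $2\ci4|\{1,3,5\}$, but $2\dep\{1,5\}|3$ and $4\dep\{1,5\}|3$.

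\head{Example II: a condition on the edges cannot be avoided.}
This is the classical cancellation in a triangle. With independent standard Gaussian residuals, let
\[
Y_3=\eta_3,\qquad Y_2=Y_3+\eta_2,\qquad Y_1=Y_2-Y_3+\eta_1 .
\]
The complete generating graph is a dependence base, and the only independence is $1\ci3$. The distribution is not faithful to this graph, but it is faithful to $1\to2\leftarrow3$. Hence no property of the distribution alone can characterize faithfulness to a dependence base.

\head{Two arbitrary independences of one pair.}
Set transitivity is not sufficient even when no edge is cancelled. To show this, we perturb the identity matrix, a device also used by Ln\v{e}ni\v{c}ka and Mat\'u\v{s} (2007).

\begin{prop}\label{two}{\bf Gaussian distributions with two independences.}
Let $c,c'\subseteq N\setminus ik$ have distance at least two. There is a regular Gaussian distribution whose only independences are $i\ci k|c$ and $i\ci k|c'$.
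\end{prop}

\begin{proof}
Let $\Sigma$ have unit diagonal, $\sigma_{ik}=\varepsilon^2t$ and $\sigma_{ih}=\varepsilon w_h$ for $h\notin ik$, and let all other covariances equal $\varepsilon$. The partial covariance of $i,k$ given $e$ is $\varepsilon^2\varphi_e(\varepsilon,t,w)$, where $\varphi_e$ is smooth near $\varepsilon=0$ and
\[
\varphi_e(0,t,w)=t-w(e),\qquad w(e)=\textstyle\sum_{h\in e}w_h .
\]
Choose $w$ on the hyperplane $w(c)=w(c')$ so that all $w_h\ne0$ and $w(e)\neq w(c)$ for all $e\ne c,c'$. This is possible because, in terms of indicator vectors, neither a unit vector nor any such $1_e-1_c$ is a multiple of $1_{c'}-1_c$. Put $t=w(c)$ and fix $h\in c\sd c'$.

At $\varepsilon=0$, the Jacobian determinant of $(\varphi_c,\varphi_{c'})$ with respect to $(t,w_h)$ is $\pm1$. By the implicit function theorem, $t$ and $w_h$ can be adjusted continuously so that $\varphi_c=\varphi_{c'}=0$ for small $\varepsilon>0$. For small enough $\varepsilon$, the matrix $\Sigma$ is positive definite and all other $\varphi_e$ are nonzero. Every partial covariance of another pair is a nonzero multiple of $\varepsilon$ plus $O(\varepsilon^2)$, so it is nonzero too. Finally, an independence of larger sets would give independences for two different pairs.
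\end{proof}

Suppose that $ik$ is the only missing edge of a regression graph. Each other node $h$ is the inner node of a path $(i,h,k)$, so a graph separator must contain $h$ if it is transmitting there and must omit it otherwise. Thus there is exactly one graph separator $c$. Every $c$ arises in this way: take a directed acyclic graph that generates first $c$, then $i$ and $k$, and then the remaining nodes.

The distribution of Proposition \ref{two} is a traceable regression over this graph. It has no cancelled edge and is not faithful. If neither of $c,c'$ contains the other, it is set-transitive, since the premise of set transitivity never holds. Four variables suffice for this. Moreover, it violates \eqref{et} only for the two sets $c,c'$, so no pair of sets at distance two or more can be left out of Definition 1.

\section{Tracing dependences}

\head{Dependences induced by one walk.}
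The idea is to keep an active walk fixed while changing the conditioning set. At some step the walk stops being active, and at this step singleton transitivity applies.

\begin{lem}\label{split}{\bf Splitting a walk.}
Let a walk from $i$ to $k$ be active given $c$ but not given $c\sd h$, where $h\notin ik$. Then it has an initial part from $i$ to $h$ and a final part from $h$ to $k$ that are both active given $c\setminus h$. Their lengths are positive and sum to at most the length of the walk.
\end{lem}

\begin{proof}
If $h\notin c$, then $h$ occurs in a transmitting section, and we cut the walk there. The two pieces of this section become end sections and avoid $c$. All other sections keep their type.

If $h\in c$, then some collision sections meet $c$ only in $h$. End the initial part at the first occurrence of $h$ in the first of them. Its last section avoids $c\setminus h$, its collision sections meet $c\setminus h$, and its other transmitting sections avoid $c$. In the same way, start the final part at the last occurrence of $h$ in the last of them.
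\end{proof}

\begin{thm}\label{trace}{\bf Tracing a pathway of dependence.}
Let $f_N$ be singleton-transitive and let $\pi$ be a walk in $G$ from $i$ to $k$. Suppose that, for any two distinct nodes of $\pi$, every separator is joined by a chain of separators to a graph separator of these two nodes. Then $i\dep k|c$ for every $c$ given which $\pi$ is active.
\end{thm}

For two coupled nodes, the hypothesis just says that their edge is not cancelled.

\begin{proof}
We use induction on the length of $\pi$. A single edge is not cancelled, so the claim holds for length one. Let a longer $\pi$ be active given $c$, and suppose that $i\ci k|c$. Take a chain of separators $c=c_0,\dots,c_t$ that ends in a graph separator. The walk is active given $c_0$ but not given $c_t$. So, for some $j$ and $h$, it is active given $c_j$ but not given $c_{j+1}=c_j\sd h$.

Put $d=c_j\setminus h$, so that $i\ci k|d$ and $i\ci k|hd$. The two parts of $\pi$ in Lemma \ref{split} are shorter than $\pi$, are active given $d$ and inherit the hypothesis. By induction, $i\dep h|d$ and $k\dep h|d$. This contradicts singleton transitivity.
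\end{proof}

\head{Exchange transitivity of graphs.}
For the converse, we need that separation in graphs satisfies \eqref{et}. The next lemma is a slight variant of Propositions 2 and 12 of Sadeghi (2017). We give a proof for completeness.

\begin{lem}\label{moves}{\bf Single changes of a graph separator.}
Let $c$ separate $i$ from $k$ in $G$.

$(a)$ If $h\notin ikc$ is anterior to a node of $ikc$, then $hc$ separates $i$ from $k$.

$(b)$ If $h\in c$ is anterior to neither $i$ nor $k$, and is not strictly anterior to any node of $c$, then $c\setminus h$ separates $i$ from $k$.

$(c)$ If $h\notin ikc$ and $hc$ separates $i$ from $k$, then $c$ separates $h$ from $i$ or from $k$.
\end{lem}

\begin{proof}
$(a)$ Suppose that a walk from $i$ to $k$ is active given $hc$. As it is not active given $c$, some of its collision sections contain $h$ and avoid $c$; call these critical. Take a shortest anterior path from $h$ to $ikc$, ending in $y$. Its other nodes avoid $c$.

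If $y\in c$, insert this path, followed by its reverse, at one occurrence of $h$ in each critical section. The stretch that replaces the critical section has exactly one collision section, which contains $y$, and its other sections avoid $c$. If $y=i$, go from $i$ backwards along the path to an occurrence of $h$ in the last critical section, and continue along the walk to $k$. The sections up to and including the one at this occurrence are then transmitting and avoid $c$. The case $y=k$ is symmetric. Each case gives a walk that is active given $c$, a contradiction.

$(b)$ A walk from $i$ to $k$ that is active given $c\setminus h$ is not active given $c$, so it has $h$ in a transmitting section. Unless this is an end section, an arrow of the walk points away from it. Follow the walk in that direction. Each further transmitting inner section is entered at an arrowhead and hence left by an arrow pointing away. So we reach an end section or a collision section. Then $h$ is anterior to $i$ or $k$, or strictly anterior to a node of $c$, a contradiction.

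$(c)$ Otherwise, take shortest walks from $i$ to $h$ and from $h$ to $k$ that are active given $c$. On each, the endpoint is the only occurrence of $h$ in a transmitting section. Join the walks. If the section at the join is transmitting, the result is active given $c$. If it is a collision section, the result is active given $hc$. Both are impossible.
\end{proof}

For nested separators in directed acyclic graphs, the following fact is due to Tian, Paz and Pearl (1998).

\begin{lem}\label{direct}{\bf Direct chains of graph separators.}
Any two graph separators $c,c'$ of $i,k$ are joined by a direct chain of graph separators.
\end{lem}

\begin{proof}
Let $A$ be the set of nodes anterior to $i$, to $k$ or to a node of $c\cap c'$. No node outside $A$ is anterior to a node of $A$. Remove the nodes of $c\setminus A$ from $c$ one at a time, always taking one that is not strictly anterior to another remaining one. By Lemma \ref{moves}$(b)$, this is a chain of graph separators from $c$ to $c\cap A$. The last set contains $c\cap c'$, so by Lemma \ref{moves}$(a)$ we may add single nodes until we reach $(c\cup c')\cap A$.

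Do the same from $c'$, and reverse the second chain. In the joined chain, each node of $c\sd c'$ changes once and no other node changes.
\end{proof}

\head{Distributions that are faithful to a graph.}
We can now replace set transitivity by a condition that is exact.

\begin{thm}\label{main}{\bf Faithfulness.}
Let $f_N$ be Markov to a maximal anterial graph $G$, for instance to a regression graph. The following statements are equivalent.

$(i)$ $f_N$ is faithful to $G$.

$(ii)$ No edge is cancelled, and $f_N$ has the composition property and is exchange-transitive.

$(iii)$ No edge is cancelled, $f_N$ is singleton-transitive, and any two separators of a pair are joined by some chain of separators.
\end{thm}

\begin{proof}
Assume $(i)$. Then the separators are the graph separators, so no edge is cancelled. Composition holds since two sets are separated exactly when all their node pairs are. Lemmas \ref{moves}$(c)$, \ref{direct} and \ref{chains} give exchange transitivity, hence $(ii)$. Lemma \ref{chains} shows that $(ii)$ implies $(iii)$.

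Assume $(iii)$. A pair with a separator is uncoupled. It has a graph separator since $G$ is maximal, and this is a separator since $f_N$ is Markov. So the hypothesis of Theorem \ref{trace} holds for every walk. If $c$ does not separate $a$ from $b$, some walk from $i\in a$ to $k\in b$ is active given $c$. Then $i\dep k|c$, and $a\dep b|c$ follows by decomposition.
\end{proof}

Statement $(iii)$ uses neither composition nor intersection. Sadeghi's two stability conditions provide one particular chain, from any separator of $i,k$ to the set of the other nodes anterior to $i$ or $k$. Their sufficiency for a maximal graph is therefore a special case of $(iii)\Rightarrow(i)$. For traceable regressions, Theorem \ref{main} takes the following form.

\begin{coro}{\bf Faithful traceable regressions.}
For a traceable regression over $G$, the following statements are equivalent.

$(i)$ Every active path induces a dependence, that is, $f_N$ is faithful to $G$.

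$(ii)$ $f_N$ is exchange-transitive and no edge is cancelled.

$(iii)$ For every pair $i,k$, each separator is joined to $d_{ik}$ by a chain of separators.
\end{coro}

\begin{proof}
The set $d_{ik}$ is a separator exactly for the uncoupled pairs. Hence $(iii)$ says that no edge is cancelled and that any two separators of a pair are joined by a chain of separators. Now apply Theorem \ref{main}.
\end{proof}

\head{The strength of an induced dependence.}
Partial correlations can be very small even in faithful Gaussian distributions; see Uhler et al.\ (2013). The proof of Theorem \ref{trace} gives a lower bound. We write $\rho_{ik|c}$ for the partial correlation of $Y_i,Y_k$ given $Y_c$.

\begin{prop}{\bf A lower bound along a walk.}
Let $f_N$ be regular Gaussian, $0<\lambda\le1$ and $B\ge1$. Suppose that $|\rho_{xy|e}|\ge\lambda$ for all coupled $x,y$ and all $e$. Suppose also that, for all uncoupled $x,y$ and all $e$, some chain from $e$ to a graph separator has $|\rho_{xy|e'}|\le B|\rho_{xy|e}|$ for each of its sets $e'$. If a walk of length $L$ from $i$ to $k$ is active given $c$, then
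\[
|\rho_{ik|c}|\ \geq\ 2B\Big(\frac{\lambda}{2B}\Big)^{L}.
\]
\end{prop}

\begin{proof}
The bound is at most $\lambda$, so it holds if $i,k$ are coupled. Otherwise, follow the assumed chain from $c$, and choose $h$ and $d$ as in the proof of Theorem \ref{trace}. The recursion formula
\[
\rho_{ih|d}\,\rho_{kh|d}=\rho_{ik|d}-\rho_{ik|hd}\{(1-\rho_{ih|d}^2)(1-\rho_{kh|d}^2)\}^{1/2}
\]
gives $|\rho_{ih|d}\,\rho_{kh|d}|\le2B|\rho_{ik|c}|$. By Lemma \ref{split} and induction on $L$, the left side of this inequality is at least $(2B)^2\{\lambda/(2B)\}^L$.
\end{proof}

A Gaussian Markov chain with small equal correlations between neighbours shows that the exponent $L$ of $\lambda$ cannot be lowered.

\section{The order of transitivity needed for a graph}

\head{A bound for all graphs.}
Say that order $r\geq1$ \emph{suffices} for $G$ if the following holds. Every distribution that is Markov to $G$, has the composition property, has no cancelled edge and is exchange-transitive of order $r$ is faithful to $G$.

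Let $R(G)$ be the least number such that, for each uncoupled pair, every conditioning set is within distance $R(G)$ of a graph separator.

\begin{prop}\label{radius}{\bf A sufficient order.}
Every order $r\ge\max\{1,R(G)\}$ suffices for $G$. For a regression graph with $n\ge4$ nodes and exactly one missing edge, $R(G)=n-2$ and no smaller order suffices, even for regular Gaussian distributions.
\end{prop}

\begin{proof}
A pair with a separator is uncoupled. By Lemma \ref{chains}, each of its separators is joined to a nearest graph separator by a chain of separators. So Theorem \ref{trace} applies to every walk. With one missing edge $ik$, there is a single graph separator $c$. Apply Proposition \ref{two} with $c'=N\setminus ikc$.
\end{proof}

\head{Graphs with one regression step.}
A regression graph has \emph{one step} if all its arrows start in the context set $v$. Either of $u,v$ may be empty. On a walk in such a graph, every inner response is a collision node and every context node is transmitting.

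For two nodes $a,b$ and a conditioning set $e$, define the \emph{closed} and the \emph{open} nodes by
\[
s=e\sd(u\setminus ab),\qquad o=N\setminus abs .
\]
Then $e$ separates $a$ from $b$ exactly when $s$ is a \emph{cut} for $a,b$, that is, when $s$ meets every $ab$-path. The map from $e$ to $s$ preserves distances. From here on, paths and components disregard the types of edge, and paths are \emph{disjoint} if they share no inner node. Let $\kappa(G)$ be the largest number of disjoint paths between two uncoupled nodes, and let it be zero for a complete graph.

We first construct a distribution with one prescribed cancellation. The expansion of minors along paths that we use is well known; see Jones and West (2005) and Boege et al.\ (2023). Deng and Kretschmer (2022) treat the irreducibility of sparse symmetric determinants.

\begin{lem}\label{one}{\bf A single cancellation.}
Let $G$ have one step, and let $x,y$ be uncoupled and joined by at least two disjoint paths. Let $m$ be the union of those components of $G-xy$ that have neighbours of both $x$ and $y$. There is a regular Gaussian distribution in which, for single nodes $a,b$, the independence $a\ci b|e$ holds if and only if

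$(1)$ $s$ is a cut for $a,b$ in $G$, or

$(2)$ $abs$ is disjoint from $m$, and $s$ is a cut for $a,b$ in $G-m$.
\end{lem}

\begin{proof}
\emph{Step 1: independences as minors.} Let $Y_v$ have concentration matrix $K$, and let $Y_u=\Pi Y_v+\eta$, where $\eta$ is independent of $Y_v$ and has covariance matrix $\Omega$. Put
\[
M=\begin{pmatrix}\Omega&\Pi\\ \Pi^{\rm T}&-K\end{pmatrix},
\]
with zeros for all uncoupled pairs. The matrices of this form with $\Omega$ and $K$ positive definite are an open convex set $\Theta$ in the remaining entries. All their principal submatrices are invertible.

Up to the signs of the rows in $v$, the matrix $M$ is the covariance matrix $\Sigma$ partially inverted on $v$. Partial inversions commute and are undone by repeating them (Wermuth, Wiedenbeck and Cox, 2006). A further partial inversion on $o$ therefore gives $\Sigma$ partially inverted on $v\sd o=e\cup(v\cap ab)$. Up to sign, its $(a,b)$ entry is a partial covariance, a regression coefficient or a concentration, and it vanishes exactly when $a\ci b|e$. This entry is also $\pm\det M_{ao,bo}/\det M_{oo}$. Hence
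\[
a\ci b|e\iff\det M_{ao,bo}=0 .
\]
The minor vanishes if $s$ is a cut.

\emph{Step 2: factors of a minor.} Let $s$ not be a cut, and work in the subgraph induced by $abo$. Let $a=z_0,z_1,\dots,z_t=b$ be the nodes that lie on every $ab$-path, in their order along such a path. After these nodes are deleted, each remaining component has edges to at most two of them, and if to two, these are consecutive. Likewise, only consecutive $z_j$ can be coupled. Otherwise some $z_j$ could be bypassed.

Let $m_j$ be the union of the components with edges to both $z_{j-1}$ and $z_j$. Call $(z_{j-1},z_j,m_j)$ a \emph{link} of $(a,b,s)$, disregarding the order of its two ends, and call
\[
p_j=\det M_{z_{j-1}m_j,\;z_jm_j}
\]
its polynomial. Eliminate the open nodes other than the $z_j$ by a Schur complement. This leaves a tridiagonal matrix with off-diagonal entries $p_j/\det M_{m_jm_j}$. Its minor without row $b$ and column $a$ is the product of these entries. Thus $a\ci b|e$ holds exactly when some $p_j$ vanishes.

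\emph{Step 3: the polynomial of a link is irreducible.} Let $(z,z',l)$ be any link, with polynomial $p$. All paths in this step lie within $zz'l$. No node of $l$ is on every $zz'$-path, since it would then be one of the $z_j$. A term of $p$ consists of a $zz'$-path and a permutation of the remaining nodes of $l$. Terms with the same monomial differ only in the directions of cycles, so they have the same sign and do not cancel. In particular, $M_{hh}$ occurs in $p$ for each $h\in l$.

Define the degree at a node $h$ by counting $M_{hh}$ twice and every other $M_{hj}$ once. Then $p$ is homogeneous of degree one at $z$ and at $z'$, and of degree two at each node of $l$. If $p=q_1q_2$, both factors are homogeneous at every node. For $h\in l$, the factor that contains $M_{hh}$ has degree two at $h$, so the other has degree zero. The degrees of each factor have an even sum, so $z$ and $z'$ belong to the same factor, say $q_1$.

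Let $l_2\subseteq l$ be the set of nodes belonging to $q_2$. No entry of $M$ that joins $l_2$ to a node outside $l_2$ occurs in $p$. Hence no $zz'$-path meets $l_2$. Suppose that $l_2$ is not empty. Each component of $l$ is met by a $zz'$-path, so $l_2$ is not a union of components. Thus some $h\in l_2$ is coupled to some $j\in l\setminus l_2$. Take a $zz'$-path that avoids $j$; it also avoids $h$. Its entries, multiplied by $M_{hj}^2$ and the remaining diagonal entries, form a monomial of $p$. This is a contradiction. So $l_2$ is empty and $q_2$ is constant.

\emph{Step 4: choice of the parameters.} The triple $(x,y,m)$ is the only link of $(x,y,\emptyset)$. Let $p$ be its polynomial, and let $q$ be the product of the polynomials of all other links of $G$. Different links have different degrees, so $p$ and $q$ are coprime by Step 3.

Changing the sign of row and column $x$ preserves $\Theta$ and changes the sign of $p$. So $\Theta$ contains two points at which $p$ has opposite signs. Choose linear coordinates in which they differ only in the last coordinate. By Gauss's lemma, there are polynomials $g_1,g_2$ such that $g=g_1p+g_2q$ is a nonzero polynomial that does not involve this coordinate. Shift both points by the same small vector so that $g\ne0$ on the segment between them. This segment lies in $\Theta$ and contains a zero of $p$. At this zero, $q\neq0$, and we take the corresponding distribution.

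\emph{Step 5: its independences.} Let $s$ not be a cut in $G$. By Steps 2 and 4, $a\ci b|e$ holds exactly when $(x,y,m)$ is a link of $(a,b,s)$. If it is a link, then $m$ is open and, since $x,y$ are uncoupled, every $ab$-path avoiding $s$ passes through $m$. This gives $(2)$.

Conversely, under $(2)$ every such path passes through $m$, which it can enter and leave only at $x$ and $y$. So $x,y$ are among the $z_j$. They are consecutive, because two disjoint open paths through $m$ join them. Any further component with edges to both would give an $ab$-path avoiding $s$ in $G-m$. So $(x,y,m)$ is a link.
\end{proof}

\begin{thm}\label{exact}{\bf The exact order.}
For a regression graph $G$ with one step, order $r\geq1$ suffices if and only if $r\ge\kappa(G)$. If $r<\kappa(G)$, some regular Gaussian traceable regression over $G$ has no cancelled edge, is exchange-transitive of order $r$ and is not faithful.
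\end{thm}

\begin{proof}
By Menger's theorem, each uncoupled pair has a cut with at most $\kappa=\kappa(G)$ nodes. Adding it to any set of closed nodes gives a cut. Hence $R(G)\le\kappa$, and Proposition \ref{radius} shows that every $r\geq\kappa$ suffices.

Let $1\le r<\kappa$. Choose uncoupled $x,y$ joined by $\kappa$ disjoint paths, and take the distribution of Lemma \ref{one}. The inner nodes of these paths lie in $m$. The distribution is Markov to $G$ by $(1)$ and composition. Neither $(1)$ nor $(2)$ holds for a coupled pair, so no edge is cancelled and $G$ is a dependence base. The distribution is not faithful, since $(2)$ holds and $(1)$ fails for $x,y$ with $s=\emptyset$.

By Lemma \ref{chains}, it remains to join any two separators of a pair $a,b$ at distance less than $\kappa$ by a direct chain of separators. We work with their closed sets $s,s'$. Condition $(1)$ is preserved by adding nodes, and $(2)$ is preserved by adding nodes outside $m$. So, if $s$ and $s'$ satisfy the same condition, a direct chain passes through $s\cup s'$.

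Now let $s$ satisfy $(2)$ and $s'$ satisfy $(1)$. Since $s\cap m$ is empty, $|s'\cap m|<\kappa$. Hence one of the $\kappa$ disjoint $xy$-paths has no inner node in $s'$. It follows that $s'\setminus m$ is already a cut for $a,b$ in $G$. Indeed, if an $ab$-path avoided $s'\setminus m$, we could replace its stretch through $m$ by that $xy$-path and so avoid all of $s'$. Now pass by single changes along
\[
s,\qquad s\cup(s'\setminus m),\qquad s\cup s',\qquad s' .
\]
The sets in the first stage satisfy $(2)$. All later sets contain $s'\setminus m$ and satisfy $(1)$. This chain is direct.
\end{proof}

We have $\kappa(G)\le1$ exactly when any two nodes on a common cycle are coupled. So the case $r=1$ tells when traceability needs no strengthening at all.

\begin{coro}{\bf When singleton transitivity is enough.}
Let $G$ have one step. All traceable regressions over $G$ without a cancelled edge are faithful if and only if the nodes of each cycle of $G$ induce a complete subgraph.
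\end{coro}

\head{Example III: two steps can require a much higher order.}
For $n\geq2$, take the arrows $z\to k\to x$ and $k\leftarrow j\to x$ for $j=1,\dots,n$. Then $\kappa(G)=2$. Use independent standard Gaussian residuals. Give $j\to x$ the coefficient $\varepsilon w_j$, where $w_j=2$ for $j<n$ and $w_n=-2(n-1)$, and give all other arrows the coefficient $\varepsilon$. For small $\varepsilon>0$, no edge is cancelled, since its own coefficient is the leading term of each of its partial covariances.

Let $S\subseteq\{1,\dots,n\}$. The partial covariance of $z,x$ given $S$ is $\varepsilon^2$. Given $kS$, it is a nonzero multiple of $\sum_{j\notin S}w_j$, which vanishes only if $S$ is empty or is the whole set. The other uncoupled pairs are separated in the graph unless one conditions on $k$ or $x$. Given $k$ but not $x$, given $x$ but not $k$, and given both, the leading terms of their partial covariances are
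\[
-\varepsilon^2,\ -\varepsilon^3w_j,\ -\varepsilon^2\quad\text{for } z,j;\qquad
-\varepsilon^2,\ -\varepsilon^2w_jw_{j'},\ -\varepsilon^2(1+w_jw_{j'})\quad\text{for } j,j' .
\]
None of these is zero. So $z\ci x|k$ is the only independence of a pair that the graph does not imply. The set $\{k\}$ has distance $n$ from the only other separator of $z,x$. By Lemmas \ref{chains} and \ref{direct}, the distribution is exchange-transitive of order $n-1$, so this order does not suffice.

\section{Discussion}

A traceable regression can fail to be faithful in just two ways. Either an edge is cancelled, or one variable pair is independent given two sets that cannot be turned into each other by single changes without losing the independence. The second kind of failure is visible in the distribution alone. By Example II, the first kind need not be.

The order of transitivity measures how far apart such conditioning sets can lie. For one regression step, the required order is given by the connectivity $\kappa(G)$, which can be computed by network flows. For longer sequences of regressions, we have proved the upper bound $R(G)$, shown that it is attained by graphs with one missing edge, and shown that no function of $\kappa(G)$ is an upper bound. We have not determined the least sufficient order for every such graph, nor whether it is always attained by a Gaussian distribution.

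\renewcommand\refname{\normalsize References.}
\end{document}
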